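# A Short Proof of Irreparability for a Linear Bilevel Problem with Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniilidis, Salas, Schmidt, and Svensson found a linear bilevel problem with rotations that remains without a solution under all small $C^1$ perturbations of one follower constraint and of the $x$-dependent part of the leader's objective. We give a short, derivative-free proof of their theorem. From any feasible point we obtain a better one by one application of the contraction principle and one Lipschitz estimate. The proof covers perturbations of size at most $1/4$ whose Lipschitz constant in the $\ell_1$-norm is below $1/3$, and the constant $1/3$ is sharp. The same argument gives their counterpart for counterfactual explanations.

*2020 Mathematics Subject Classification.* 90C31, 90C26, 49J53.

*Key words and phrases.* Bilevel optimization, Non-attainment, Lipschitz perturbations, Counterfactual explanations.

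## 1. INTRODUCTION

In a bilevel problem, a leader chooses $x$ and a follower responds with an optimal solution $y$ of a problem that depends on $x$. If the follower solves a linear program whose constraint matrix depends on $x$, the response may jump, and the leader's infimum may not be attained. Kurtz et al. (2026) observed such non-attainment for counterfactual explanations.

Daniilidis, Salas, Schmidt, and Svensson, cited below as DSSS, call these models *linear bilevel problems with rotations*. They show that non-attainment can be *irreparable*, meaning that it survives every small perturbation in a prescribed class. Their main result concerns the problem

$$
\begin{aligned}
\min_{x,y}\quad & x_1+x_2+\rho(x)+4y_1\\
\text{s.t.}\quad & x\in X:=[-1,1]\times[1/2,3/2],\\
& y \text{ solves }\begin{cases}\min_y\ -y_1\\ \text{s.t. }\ 0\le y_1,y_2\le 1,\\ \phantom{\text{s.t. }}\ (x_2+\alpha_2(x))y_2-(x_1+\alpha_1(x))y_1\ge 1-\delta.\end{cases}
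\end{aligned}\tag{1}
$$

**Theorem 1.1** (DSSS, Theorem 4.6). *Let $\delta\in[0,1/4)$. Let $\alpha_1,\alpha_2,\rho:X\to\mathbb R$ be $C^1$ functions that, together with their first partial derivatives, have supremum norm less than $1/4$. Then Problem (1) has no solution.*

The only earlier proof that we know is the original one. It constructs a curve by the implicit function theorem and bounds its slope. It then differentiates the follower's response to force a hypothetical minimizer onto this curve. Finally, it reduces (1) to a bilevel problem with one leader variable and differentiates the reduced objective. In related work, Jongen and Shikhman (2012) describe the generic bilevel feasible set for one leader variable, and Jiang et al. (2026) show that failures of lower-level regularity can persist under small $C^2$ perturbations.

Our contributions are as follows.

- (i) In Section 3, we prove Theorem 1.1 by a direct comparison of two feasible points, under the weaker Lipschitz hypotheses stated in Section 2. We also show that the bound on the Lipschitz constant is sharp.
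- (ii) In Section 3.2, we apply the same proof to small perturbations of the leader's domain, of the follower's objective, and to an $x$-dependent right-hand side. The box constraints on $y$ stay fixed. These three extensions are proposed in Remark 4.7 of DSSS.
- (iii) In Section 4, we obtain the corresponding theorem on counterfactual explanations with no further work.

Section 5, which is independent of the rest, gives a brief proof of the continuity theorem of DSSS along classical lines.

The example, the description of the follower's response, and the crude bound used when $y_1=1$ are due to DSSS. Solving $z+\alpha(z)=c$ by contraction is the familiar step from the proof of the inverse function theorem. What we add is the choice of the competing point and the estimate (5), which together replace the curve, the derivative computations, and the reduction.

## 2. THE SETTING AND THE UNPERTURBED EXAMPLE

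We write $\|h\|=|h_1|+|h_2|$ on $\mathbb R^2$, and all Lipschitz constants refer to this norm. A *solution* is a feasible pair $(x,y)$ of least objective value. We set $\alpha=(\alpha_1,\alpha_2)$ and

$$
a(x):=x_1+\alpha_1(x),\qquad s(x):=x_2+\alpha_2(x)-(1-\delta),\qquad f(x):=x_1+x_2+\rho(x).
$$

The leader thus minimizes $f(x)+4y_1$.

**Assumption 2.1.** We have $\delta\in[0,1/4]$. The functions $\alpha_1,\alpha_2,\rho:X\to[-1/4,1/4]$ are $L$-Lipschitz for some $L<1/3$.

Since $X$ is convex, the mean value theorem shows that the data of Theorem 1.1 satisfy Assumption 2.1 with $L=1/4$.

Our main proof uses one external result, the contraction principle (Banach 1922): a self-map of a non-empty complete metric space with Lipschitz constant less than $1$ has a unique fixed point.

**Example 2.2.** Let $\alpha=0$, $\rho=0$, and $\delta=0$. On the half-open segment $\{x\in X: x_1>0,\ x_2=1\}$, the follower must choose $y_1=0$, and the leader pays $1+x_1$. At the missing endpoint $(0,1)$, the follower chooses $y_1=1$, and the leader pays $5$. For perturbed data, the role of this segment is played by the set $\{a>0,\ s=0\}$, where we will look for better points. $\diamond$

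## 3. IRREPARABILITY UNDER SIMULTANEOUS PERTURBATIONS

The following result contains Theorem 1.1.

**Theorem 3.1.** *Under Assumption 2.1, Problem (1) is feasible and has no solution.*

*Proof.* **Step 1: The follower's response.** The coefficient $x_2+\alpha_2(x)$ is positive, so raising $y_2$ to $1$ preserves the follower's constraints. Hence the follower's optimal $y_1$ is the largest $t\in[0,1]$ with $t\,a(x)\le s(x)$. If this optimal $y_1$ is less than $1$, then $y_1a(x)\le s(x)<a(x)$. Thus, every feasible pair $(x,y)$ satisfies

$$
y_1<1\quad\Longrightarrow\quad a(x)>0\ \text{ and }\ s(x)\ge0. \tag{2}
$$

**Step 2: A competitor.** For $\varepsilon\in(0,1/2]$, the map $z\mapsto(\varepsilon,1-\delta)-\alpha(z)$ sends $X$ into $[-1/4,3/4]\times[1/2,5/4]\subset X$ and has Lipschitz constant at most $2L<1$. Its fixed point $z$ satisfies

$$
a(z)=\varepsilon,\qquad s(z)=0. \tag{3}
$$

By Step 1, the follower's optimal $y_1$ at $z$ is $0$. So $(z,(0,1))$ is feasible for (1), with objective value $f(z)$.

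**Step 3: The competitor is better.** Let $(x,y)$ be any feasible pair. If $y_1=1$, then any $z$ from Step 2 is better, because

$$
f(x)+4\ge 13/4>11/4\ge f(z). \tag{4}
$$

If $y_1<1$, then (2) allows us to take $\varepsilon<a(x)$ in Step 2. Then $a(x)>a(z)$ and $s(x)\ge s(z)$. Hence $h:=x-z$ is nonzero, and

$$
h_i\ge\alpha_i(z)-\alpha_i(x)\ge-L\|h\|,\qquad i=1,2.
$$

The two coordinates of $h$ cannot both be negative, since this would give $\|h\|\le2L\|h\|$. Therefore $h_1+h_2=\|h\|+2\min\{h_1,h_2,0\}\ge(1-2L)\|h\|$, and

$$
f(x)-f(z)\ge h_1+h_2-L\|h\|\ge(1-3L)\|h\|>0. \tag{5}
$$

In both cases $f(z)<f(x)+4y_1$, so $(x,y)$ is not a solution. $\square$

**Remark 3.2.** The proof also identifies the infimum. Denote the fixed point in Step 2 by $z_\varepsilon$, and note that it also exists for $\varepsilon=0$. Step 3 with $z=z_0$ shows that every feasible pair has value greater than $f(z_0)$. Moreover, $\|z_\varepsilon-z_0\|\le\varepsilon+2L\|z_\varepsilon-z_0\|$, so $z_\varepsilon\to z_0$ as $\varepsilon\searrow0$. Hence the value of (1) is $f(z_0)$, where $z_0$ is the unique common zero of $a$ and $s$ in $X$.

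### 3.1. Sharpness of the Lipschitz Bound

Theorem 3.1 is false for $L=1/3$, even for smooth perturbations of arbitrarily small supremum norm.

**Example 3.3.** Fix $\eta\in(0,1/4]$. Choose a smooth $\varphi:\mathbb R\to[-\eta,\eta]$ with $0\le\varphi'\le1/3$ and $\varphi(w)=w/3$ near $0$. With $w:=x_1-x_2+1$, set

$$
\delta=0,\qquad\alpha_1=0,\qquad\alpha_2(x)=\varphi(w),\qquad\rho(x)=-\varphi(w).
$$

These functions are $1/3$-Lipschitz, and

$$
f(x)=1+2s(x)+\bigl(w-3\varphi(w)\bigr).
$$

We claim that every feasible pair has value at least $1$. Neither (2) nor (4) uses the bound on $L$, so we may assume $x_1>0$ and $s(x)\ge0$. If $w\ge0$, then $3\varphi(w)\le w$, so $f(x)\ge1$. If $w<0$, then $\varphi(w)\le0$ and $x_2>1$, so $f(x)>1$.

For small $\tau>0$, the point $x=(2\tau,1-\tau)$ has $a(x)>0$, $s(x)=0$, and $f(x)=1$. Hence $(x,(0,1))$ solves (1). $\diamond$

### 3.2. Perturbations of Further Data

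Let

$$
Z:=[-1/4,3/4]\times[3/4,5/4],\qquad X^+:=[-9/8,9/8]\times[3/8,13/8].
$$

If each of the four inequalities defining $X$ is perturbed by a function of $x$ bounded by $1/8$ in absolute value, the resulting set lies between $Z$ and $X^+$.

**Proposition 3.4.** *In Problem (1), replace $X$ by a set $X'$ with $Z\subseteq X'\subseteq X^+$, the number $\delta$ by a function $\delta(x)$, and the follower's objective by $e_1(x)y_1+e_2(x)y_2$. Suppose that the following hold on $X'$:*

- *(i) $\alpha_1$, $\alpha_2$, $\alpha_2+\delta$, and $\rho$ take values in $[-1/4,1/4]$;*
- *(ii) $\alpha_1$, $\alpha_2+\delta$, and $\rho$ are $L$-Lipschitz for some $L<1/3$;*
- *(iii) $e_1+11|e_2|<0$.*

*Then the resulting problem is feasible and has no solution.*

*Proof.* Define $a,s,f$ as before. On $X'$ we have $x_2+\alpha_2(x)\ge1/8$ and $|a(x)|\le11/8$. Suppose that the follower is feasible at $x$. An optimal response then exists by compactness. Let $t$ be the largest number in $[0,1]$ with $t\,a(x)\le s(x)$.

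If $y$ satisfies the follower's constraints and $y_1<t$, then

$$
\bigl(t,\ \min\{1,\ y_2+11(t-y_1)\}\bigr)
$$

satisfies them too. Passing to this point changes the follower's objective by at most $(e_1(x)+11|e_2(x)|)(t-y_1)<0$. Thus every optimal response has $y_1=t$, and Step 1 remains valid.

In Step 2, use the contraction $z\mapsto(\varepsilon-\alpha_1(z),\,1-\alpha_2(z)-\delta(z))$ of $Z$ into itself. Its fixed point satisfies (3), so the optimal responses at $z$ have $y_1=0$. In Step 3, replace (4) by $f(x)+4\ge3>9/4\ge f(z)$, and replace $\alpha_2$ by $\alpha_2+\delta$. $\square$

## 4. AN IRREPARABLE PROBLEM IN COUNTERFACTUAL EXPLANATIONS

In a counterfactual explanation problem, the leader pays only for $x$ and requires the follower's response to lie in a target set. The next statement contains Theorem 5.2 of DSSS, which is proved there by a separate argument.

**Corollary 4.1.** *Let Assumption 2.1 hold. The problem of minimizing $f(x)$ over the feasible pairs of (1) with $y\in[0,1/2]\times[0,1]$ is feasible and has no solution.*

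*Proof.* The competitors $(z,(0,1))$ of Step 2 are feasible for this problem. Every feasible pair has $y_1<1$, so by (5) one of these competitors is strictly better. $\square$

## 5. CONTINUITY OF THE FEASIBLE SET ON CELLS

For completeness, we also prove Theorem 3.1 of DSSS. We claim no novelty for the idea: the rank condition on the implicit equalities goes back to Dantzig et al. (1967); see also the review by Wets (1985).

In this section, $X\subseteq\mathbb R^p$ is arbitrary, $A:\mathbb R^p\to\mathbb R^{m\times q}$ is continuous, $b\in\mathbb R^m$, and $K(x):=\{y:A(x)y\le b\}$. If $K(x)\neq\emptyset$, let $I(x)$ be the set of rows that hold with equality on all of $K(x)$. Let $r(x)$ be the rank of the submatrix $A(x)_{I(x)}$. An empty matrix has rank $0$ and kernel $\mathbb R^q$.

**Theorem 5.1.** *If $K(X)$ is bounded, then the restriction of $K$ to each cell $\{x\in X:K(x)\ne\emptyset,\ I(x)=I,\ r(x)=r\}$ is continuous.*

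*Proof.* Upper semicontinuity follows from the closed graph and the bounded range. Suppose that lower semicontinuity fails. Then there are $x_n\to\bar x$ in the cell and $y\in K(\bar x)$ with $\inf_n\operatorname{dist}(y,K(x_n))>0$. Each row outside $I$ is strict at some point of $K(\bar x)$. Moving $y$ slightly towards the average of these points, we may assume that all rows outside $I$ are strict at $y$.

Choose $p_n\in K(x_n)$, and let $\Pi_n$ be the orthogonal projector onto $\ker A(x_n)_I$. Along a subsequence, $p_n\to\bar p\in K(\bar x)$ and $\Pi_n\to\Pi$. The limit $\Pi$ is an orthogonal projector of trace $q-r$ with $A(\bar x)_I\Pi=0$. It therefore projects onto $\ker A(\bar x)_I$, which contains $y-\bar p$. Hence

$$
y_n:=p_n+\Pi_n(y-\bar p)\to y.
$$

At $x_n$, the point $y_n$ satisfies the rows in $I$ with equality and, for large $n$, all other rows strictly. So $y_n\in K(x_n)$, a contradiction. $\square$

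## 6. CONCLUSION

Under Assumption 2.1, the irreparability of Problem (1) comes down to two facts. The values $(a,s)=(\varepsilon,0)$ are realized for every small $\varepsilon>0$, and lowering $a$ without raising $s$ lowers the leader's cost $f$. Neither fact needs differentiability, and the second holds for every Lipschitz constant below the sharp threshold $1/3$. We have not treated perturbations of the follower's box constraints or coupling constraints other than the target set of Section 4.
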